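\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\def\bC{\mathbb C}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bS{\mathbb S}
\def\cD{\mathcal D}
\def\cE{\mathcal E}
\def\cI{\mathcal I}
\def\cN{\mathcal N}
\def\y{\mathbf y}
\def\Tr{\operatorname{Tr}}
\def\MI{\mathrm{MI}}
\def\LOCC{\mathrm{LOCC}}
\def\SEP{\mathrm{SEP}}
\def\ALL{\mathrm{ALL}}

\begin{document}

\title{On local discrimination of large random tensor vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how well $k$ parties, each holding one factor, can identify one of $m$ known random product vectors in $(\bC^n)^{\otimes k}$. The factors are i.i.d.\ isotropic sub-Gaussian unit vectors. For fixed $k\ge2$ and $n\le m\le n^{O(1)}$, with high probability the optimal success probability has order $(n/m)\log^{k-1}(2m/n)$ under local operations and classical communication (LOCC) with any number of rounds, and order $\min\{\sqrt{n/m},n^k/m\}$ under separable measurements. We also find the order of the information that can be extracted. This proves the locking conjecture of Leung and Winter, in the form recorded by Ambainis, Harrow and Hastings, and separates LOCC from separable measurements by a factor that is optimal up to logarithms. For all $n$ and $k$, both classes have their threshold at $\log(m/n)=k\kappa+O(\sqrt k)$, where $\kappa$ is the accessible information of one factor. For fixed $n$, we obtain the exact LOCC exponent at every rate above $\kappa$.
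\end{abstract}

\section{Introduction}

For $n\ge2$, let $\bS$ be the unit sphere of $\bC^n$, and let $\y$ be a random vector in $\bS$. We write $X_a=n|a^*\y|^2$ for $a\in\bS$ and assume throughout that
\begin{align}\label{eq-assumption}
\bE[\y\y^*]=\frac1n I,\qquad \sup_{a\in\bS}\bE\exp(X_a/K)\le2
\end{align}
for a constant $K$. An absolute $K$ works if $\y$ is uniform on $\bS$, or if $\y=n^{-1/2}(\xi_1,\ldots,\xi_n)$ with independent centered $\xi_i$ of modulus one. For fixed $n$, every isotropic law on $\bS$ is allowed. Given i.i.d.\ copies $\y_\alpha^{(l)}$ of $\y$, with $1\le\alpha\le m$ and $1\le l\le k$, set
\begin{align}\label{eq-matrix}
Y_\alpha=\y_\alpha^{(1)}\otimes\cdots\otimes\y_\alpha^{(k)},\qquad M_{n,k,m}=\sum_{\alpha=1}^mY_\alpha Y_\alpha^*.
\end{align}

The spectrum of $M_{n,k,m}$ has been studied for increasingly large $k$. Ambainis, Harrow and Hastings \cite{AHH} obtained the Mar\v{c}enko-Pastur law and the limit of the largest eigenvalue for fixed $k$. The limiting spectrum was found by Lytova \cite{Lytova} for $k=o(n)$, by Collins, Yao and Yuan \cite{CYY} for $k$ of order $n$, and by Yuan \cite{Yuan} for arbitrary $n,k\to\infty$ when the entries have constant modulus; see also \cite{Yuan26}. The paper \cite{Yuan}, which is our starting point, singles out fixed $n$ and large $k$ as the regime of practical interest.

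The matrix \eqref{eq-matrix} was introduced in \cite{AHH} largely because of the following problem, which its spectrum does not settle. The vectors $Y_1,\ldots,Y_m$ are made public. A label $\alpha$ is drawn uniformly, and the $l$th of $k$ parties receives the quantum state $\y_\alpha^{(l)}$. How much can the parties learn about $\alpha$?

A \emph{measurement} is a finite family $(E_j)$ of positive semidefinite matrices with sum $I$. It returns $j$ with probability $Y_\alpha^*E_jY_\alpha$. A matrix is \emph{separable} if it is a sum of $k$-fold tensor products of positive semidefinite matrices. We consider three classes $\LOCC\subset\SEP\subset\ALL$. The class $\ALL$ contains all measurements, and $\SEP$ contains those with separable $E_j$. The class $\LOCC$ contains the measurements implemented by local operations and finitely many rounds of classical communication, together with their limits \cite{CLMOW}. The number of rounds is not bounded. For each class $\mathrm C$, let
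\begin{align*}
P_{\mathrm C}=\sup_{(E_j)\in\mathrm C}\frac1m\sum_j\max_\alpha Y_\alpha^*E_jY_\alpha,\qquad
\cI_{\mathrm C}=\sup_{(E_j)\in\mathrm C}\MI(\alpha;j),
\end{align*}
where $\MI$ is the mutual information in nats. These are functions of $Y_1,\ldots,Y_m$, so they are random variables. Without locality the threshold is $m\approx n^k$: one has $P_\ALL\le n^k/m$, and $\bE P_\ALL\ge1-m/n^k$ by Lemma \ref{Lem-sqrt} below.

Leung and Winter proposed this ensemble, with uniform $\y$ and $m=n\log^cn$, as a scheme for locking information. We rely on the account of their work in \cite[Section I.C.1]{AHH}. After $O(\log\log n)$ bits of $\alpha$ are revealed, each party can read the remaining bits alone. Leung and Winter showed that, without this hint, a bounded number of rounds yields a negligible amount of information about $\alpha$, and a negligible amount of correlation that is hidden from an eavesdropper. They conjectured the same for unlimited rounds. We read ``negligible'' relative to the length $\log m$ of the label, since random local measurements already give a constant amount of information. The authors of \cite{AHH} also suggested that the ensemble might separate $\LOCC$ from $\SEP$.

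It has been known since \cite{BDF} that the two classes differ. The methods of \cite{BDF,KKB,CLMO} handle unlimited rounds for particular ensembles, and show that the LOCC error stays away from zero. For a pair of random mixed states, on the other hand, the two classes have the same power up to constants \cite{AL}.

In the present paper, we answer both questions. We write $f\asymp g$ if $f/g$ lies between two positive constants that depend only on $k$, $K$ and the exponent $A$ below.

\begin{theorem}\label{Thm-main}
Fix $k\ge2$, $K$ and $A\ge1$. Assume \eqref{eq-assumption} and $n\le m\le n^A$. With probability tending to one as $n\to\infty$,
\begin{align*}
P_\LOCC\asymp\frac nm\log^{k-1}\Big(\frac{2m}n\Big),\qquad
P_\SEP\asymp\min\Big\{\sqrt{\frac nm},\frac{n^k}m\Big\}.
\end{align*}
\end{theorem}

For $m=n^{2k-1}$, the ratio $P_\SEP/P_\LOCC$ has order $(n/\log n)^{k-1}$. No ensemble on $(\bC^n)^{\otimes k}$ can give more than $n^{k-1}$. Indeed, the teleportation argument of \cite{LPW}, applied to $k-1$ of the parties, shows that $P_\LOCC\ge n^{1-k}P_\ALL$.

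Our approach to LOCC is based on separately concave functions. A protocol moves one tensor factor at a time, so a function that is concave in each factor decreases on average, however long the protocol is. This is the principle behind the bi-martingales of Aumann and Hart \cite{AH}. The main new step is the construction of two such functions, in Propositions \ref{Prop-LOCC1} and \ref{Prop-LOCC2}. The resulting bounds are false for separable measurements. To construct good separable measurements, we show that $\Lambda I-M_{n,k,m}$ is separable for some $\Lambda\asymp\sqrt{m/n}+m/n^k$, by reducing the question to the norm of a weighted $n\times n$ sample covariance matrix.

The same estimates give both parts of the conjecture of Leung and Winter.

\begin{corollary}\label{Coro}
Under the conditions of Theorem \ref{Thm-main}, the following statements hold with probability tending to one.
\begin{enumerate}
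\item We have
\begin{align*}
\cI_\LOCC\asymp1+\frac nm\log^{k-1}\Big(\frac{2m}n\Big)\log n,\qquad
\cI_\SEP\asymp1+\sqrt{\frac nm}\,\log n.
\end{align*}
In particular, both are $o(\log n)$ whenever $m/n\to\infty$.
\item Suppose that the parties receive the states of $r\ge1$ independent labels. If a finite LOCC protocol has public transcript $W$ and private classical outputs $Z_1,\ldots,Z_k$, then
\begin{align}\label{eq-key}
\MI(Z_1;Z_2,\ldots,Z_k\mid W)\le r\,\cI_\LOCC.
\end{align}
\item Let $m=\lceil n\log^cn\rceil$ with $c>1$. For $r=1$, the left side of \eqref{eq-key} is $o(1)$, uniformly over the protocols. If moreover $\y$ is uniform, then $\cI_\LOCC=k(1-\gamma)+o(1)$, where $\gamma$ is Euler's constant.
\end{enumerate}
\end{corollary}

Thus, for $1<c<2$, LOCC extracts a bounded amount of information from the scheme, while separable measurements extract an unbounded amount.

Next, we remove the restriction on $k$. Let $\kappa$ be the \emph{accessible information} of $\y$, that is, the supremum of $\MI(\y;j)$ over the measurements on $\bC^n$. For uniform $\y$, it equals
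\begin{align*}
\kappa_n=\log n-\sum_{j=2}^n\frac1j,
\end{align*}
which tends to $1-\gamma$ \cite{JRW}. The following theorem places the local threshold at $m\approx ne^{k\kappa}$.

\begin{theorem}\label{Thm-threshold}
Assume \eqref{eq-assumption}. For $n\ge2$ and $k,m\ge1$, define $t$ by $\log(m/n)=k\kappa+t\sqrt k$. There is a constant $C$, depending only on $K$, such that
\begin{align*}
\bE P_\LOCC\ge1-Ct^{-2}\quad\text{if }t<0,\qquad
\bE P_\SEP\le Ce^{-t/4}\quad\text{if }t\ge0.
\end{align*}
Suppose in addition that $\y$ is uniform, and let $V_n=\sum_{j=2}^nj^{-2}$. If $k\to\infty$ and $t/\sqrt{V_n}\to s\in\mathbb R$, with $n=n(k)$ arbitrary, then $P_\LOCC$ and $P_\SEP$ both converge in probability to $(2\pi)^{-1/2}\int_s^\infty e^{-u^2/2}du$.
\end{theorem}

Finally, we fix $n$. The vectors $Y_\alpha$ then form a random code for a quantum channel that is used $k$ times. For $0\le\theta<1$, we always write $\lambda=1/(1-\theta)$, and we denote the $L^\lambda$ norm of a random variable by $\|\cdot\|_\lambda$. Define
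\begin{align}\label{eq-G}
G(\theta)=\sup_{(E_j)}\sum_j\|\y^*E_j\y\|_\lambda,\qquad
\mathsf e(R)=\sup_{0\le\theta<1}\big(\theta R-\log G(\theta)\big),
\end{align}
where $(E_j)$ runs over the measurements on $\bC^n$.

\begin{theorem}\label{Thm-exponent}
Fix $n\ge2$ and an isotropic law on $\bS$. Let $k\to\infty$ and $k^{-1}\log m\to R>\kappa$. The following limits hold in probability.
\begin{enumerate}
\item $-k^{-1}\log P_\LOCC\to\mathsf e(R)>0$. This exponent is approached by protocols in which every party performs the same fixed measurement.
\item If the supremum defining $\mathsf e(R)$ is attained at some $\theta\le1/2$, then $-k^{-1}\log P_\SEP\to\mathsf e(R)$.
\item If $R>R_1:=\log\big(1+(n+1)^2\max_a\operatorname{Var}X_a\big)$, then $mn^{-k}P_\SEP\to1$.
\end{enumerate}
\end{theorem}

For uniform qubits, $\kappa=\log2-1/2$ and $G(\theta)=2(1+\lambda)^{-1/\lambda}$. The two classes have the same exponent for $\kappa<R\le\log3-2/3$. For $R>\log4$, separable measurements are asymptotically optimal among all measurements, and they beat LOCC exponentially, since $\mathsf e(R)>R-\log2$. We do not determine the separable exponent between these two ranges.

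We remark that adaptive local measurements can increase the capacity when the code is designed for them, as Shor showed in \cite{Shor}. By Theorems \ref{Thm-threshold} and \ref{Thm-exponent}, they improve neither the threshold nor the exponent of our random codes. The function $\mathsf e$ is the analogue of the classical strong converse exponent \cite{Arimoto,DK}, and the restriction $\lambda\le2$ is familiar from classical soft covering \cite{YC}.

The paper has two further sections. Section \ref{sec:local} contains the deterministic results on local measurements. In Section \ref{sec:proofs}, we combine them with concentration inequalities and prove the four statements above in order.

\section{Local measurements}\label{sec:local}

In this section, the $\y_\alpha^{(l)}$ are arbitrary deterministic unit vectors.

\subsection{Preliminaries}

Let $\sigma$ be a positive definite $n\times n$ matrix of trace one, and let $\cD=\{B\ge0:\Tr(\sigma B)=1\}$. We take $\sigma=I/n$ unless stated otherwise. In that case, the rank-one elements of $\cD$ are the matrices $naa^*$ with $a\in\bS$. For $B=(B_1,\ldots,B_k)\in\cD^k$, set
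\begin{align*}
x_\alpha^{(l)}=(\y_\alpha^{(l)})^*B_l\,\y_\alpha^{(l)},\qquad w_\alpha=w_\alpha(B)=\prod_{l=1}^kx_\alpha^{(l)}.
\end{align*}

Splitting an outcome decreases neither the success probability nor the information. For upper bounds, we may therefore assume that a separable measurement has the form
\begin{align*}
E_j=\pi_jB_{j,1}\otimes\cdots\otimes B_{j,k},\qquad B_{j,l}\in\cD\text{ of rank one}.
\end{align*}
Taking the trace against $\sigma^{\otimes k}$ gives $\sum_j\pi_j=1$. We write $\langle f\rangle=\sum_j\pi_jf(B_{j,1},\ldots,B_{j,k})$. Then
\begin{align}\label{eq-success}
\langle w_\alpha\rangle=1,\qquad \frac1m\sum_j\max_\alpha Y_\alpha^*E_jY_\alpha=\frac1m\big\langle\max_\alpha w_\alpha\big\rangle.
\end{align}

We use the standard description of a finite LOCC protocol by a rooted tree \cite{BDF,KKB,CLMO}. A vertex is a history of outcomes, including the outcomes that are not announced. If $L_l$ is the product of the Kraus operators applied by party $l$ along this history, the vertex is labelled by $\bigotimes_lL_l^*L_l$. We discard zero labels. The root has label $I$. The labels of the children of a vertex add up to the label of that vertex, and they differ from it in a single factor, which is the same for all the children.

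The leaf labels of any finite tree with these properties form a \emph{tree measurement}. By appending spectral decompositions, we can make all the leaves rank one. Every LOCC measurement is a limit of tree measurements with some outcomes merged \cite{CLMOW}. Hence, it suffices to prove the upper bounds on $P_\LOCC$ and $\cI_\LOCC$ for tree measurements.

\begin{lemma}\label{Lem-Jensen}
For any $\sigma$, let $\Phi:\cD^k\to\mathbb R$ be concave in each of its $k$ variables. Then every tree measurement satisfies $\langle\Phi\rangle\le\Phi(I,\ldots,I)$.
\end{lemma}

\begin{proof}
Write the label of a vertex $v$ as $\pi_v\bigotimes_lB_{v,l}$ with $B_v\in\cD^k$. Suppose that party $l$ acts at $v$, and let $u$ run over the children of $v$. Then $\sum_u\pi_u=\pi_v$ and $\sum_u\pi_uB_{u,l}=\pi_vB_{v,l}$, while the other factors do not change. Jensen's inequality gives $\sum_u\pi_u\Phi(B_u)\le\pi_v\Phi(B_v)$. Summing over the internal vertices proves the lemma.
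\end{proof}

We also need the square-root measurement of \cite{HJSWW}.

\begin{lemma}\label{Lem-sqrt}
For any finite family of unit vectors $(u_\alpha)$, there is a measurement whose error probability on the input $u_\alpha$ is at most $\sum_{\beta\ne\alpha}|u_\alpha^*u_\beta|^2$, for every $\alpha$.
\end{lemma}

\begin{proof}
Let $S=\sum_\alpha u_\alpha u_\alpha^*$, and let $\Gamma$ be the Gram matrix. The matrices $S^{-1/2}u_\alpha u_\alpha^*S^{-1/2}$ form a measurement on the range of $S$. It succeeds on $u_\alpha$ with probability $((\Gamma^{1/2})_{\alpha\alpha})^2\ge2(\Gamma^{1/2})_{\alpha\alpha}-1$. Now use $2\Gamma^{1/2}\ge3\Gamma-\Gamma^2$.
\end{proof}

\subsection{Two inequalities for LOCC}

For $T\ge1$ and a separable measurement, define
\begin{align*}
\tilde w_\alpha=\prod_{l=1}^k\big(x_\alpha^{(l)}\wedge T\big),\qquad
\Theta=\Big\langle\frac1m\sum_{\alpha=1}^m(w_\alpha-\tilde w_\alpha)\Big\rangle.
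\end{align*}
Since $\tilde w_\alpha\le w_\alpha\wedge T^k$, the success probability satisfies
\begin{align}\label{eq-Theta}
\frac1m\big\langle\max_\alpha w_\alpha\big\rangle\le\frac{T^k}m+\Theta.
\end{align}
For tree measurements, $\Theta$ is controlled by quantities that involve one party at a time.

\begin{proposition}\label{Prop-LOCC1}
For every tree measurement and every $T\ge1$,
\begin{align*}
\Theta\le\frac{T^{k-1}}m\sum_{l=1}^k\sup_{B_l\in\cD}\sum_{\alpha=1}^m\big(x_\alpha^{(l)}-T\big)_+.
\end{align*}
\end{proposition}

\begin{proof}
For $x\in[0,\infty)^k$, let
\begin{align*}
\phi(x)=\prod_{l=1}^kx_l-\prod_{l=1}^k(x_l\wedge T)-T^{k-1}\sum_{l=1}^k(x_l-T)_+.
\end{align*}
Note that $x_1\wedge T=x_1-(x_1-T)_+$. Thus, as a function of $x_1$, $\phi$ is an affine function minus
\begin{align*}
\Big(T^{k-1}-\prod_{l\ge2}(x_l\wedge T)\Big)(x_1-T)_+.
\end{align*}
The coefficient is nonnegative, so $\phi$ is concave in $x_1$. By symmetry, it is concave in each variable. Since $x_\alpha^{(l)}$ is linear in $B_l$, Lemma \ref{Lem-Jensen} applies to $\Phi=\sum_\alpha\phi(x_\alpha^{(1)},\ldots,x_\alpha^{(k)})$. It gives $\langle\Phi\rangle\le m\phi(1,\ldots,1)=0$, which implies the claim.
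\end{proof}

The factor $T^{k-1}$ is too large when $k\to\infty$. The next inequality loses only a polynomial in $k$ and $n$.

\begin{proposition}\label{Prop-LOCC2}
Let $\sigma$ be arbitrary, and let $U\ge1$. Suppose that for every $B\in\cD^k$, at most $J$ of the numbers $w_\alpha(B)$ exceed $U$. Then
\begin{align*}
P_\LOCC\le\frac Um\big(3+8Jkn\log(2k)\big).
\end{align*}
\end{proposition}

\begin{proof}
Let $\hat B_l=(1-\frac1{2k})B_l+\frac1{2k}I$. Then $\hat B\in\cD^k$ and $w_\alpha(\hat B)\ge w_\alpha(B)/2$. Let $h$ be the $C^1$ function that vanishes on $[0,1]$, equals $(u-1)^2/2$ on $[1,2]$, and equals $u-3/2$ on $[2,\infty)$. Define
\begin{align*}
\Phi(B)=\sum_{\alpha=1}^mh\big(w_\alpha(\hat B)/U\big)+4J\sum_{l=1}^k\log\det\hat B_l.
\end{align*}

We claim that $\Phi$ is concave in each $B_l$. Move $B_l$ along a segment in $\cD$. Let $H$ be the velocity of $\hat B_l$, and let $Q=\hat B_l^{-1/2}H\hat B_l^{-1/2}$. Each $w_\alpha(\hat B)$ is affine along the segment. Since $\pm H\le\|Q\|\hat B_l$, its derivative has modulus at most $\|Q\|w_\alpha(\hat B)$.

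The first sum in $\Phi$ is $C^1$ and piecewise quadratic. Away from finitely many points, only the labels with $U<w_\alpha(\hat B)<2U$ contribute to its second derivative, which is therefore at most $4J\|Q\|^2$. The second derivative of $\log\det\hat B_l$ is $-\Tr Q^2\le-\|Q\|^2$. This proves the claim.

We have $\Phi(I,\ldots,I)=0$ and $\log\det\hat B_l\ge-n\log(2k)$. Hence, Lemma \ref{Lem-Jensen} yields
\begin{align*}
\Big\langle\sum_\alpha h\big(w_\alpha(\hat B)/U\big)\Big\rangle\le4Jkn\log(2k).
\end{align*}
As $h\ge0$ and $h(u)\ge u-3/2$, we also have $\max_\alpha w_\alpha(B)\le3U+2U\sum_\alpha h(w_\alpha(\hat B)/U)$. The result follows from \eqref{eq-success}.
\end{proof}

\subsection{A separable decomposition}

We write $da$ for the uniform probability measure on $\bS$ or on a power of $\bS$. Let $X_0$ have the law of $n|a^*y|^2$ under $da$, where $y\in\bS$ is fixed. Then $\bP(X_0>u)=(1-u/n)^{n-1}$ on $[0,n]$, $\bE X_0=1$ and $\operatorname{Var}X_0=(n-1)/(n+1)$. For $1\le T\le\infty$, set
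\begin{align*}
\psi_T(x)=\frac1n+\Big(1-\frac1n\Big)\frac{x\wedge T-\bE[X_0\wedge T]}{\operatorname{Cov}(X_0,X_0\wedge T)}.
\end{align*}
The covariance is at least $\operatorname{Cov}(X_0,X_0\wedge1)$, because $x\wedge T-x\wedge1$ is nondecreasing. The latter covariance is positive for each $n$ and has a positive limit. Thus, the denominator is bounded below by an absolute constant.

Let $d\in\{k-1,k\}$. For $a\in\bS^d$, we define the signed weights
\begin{align*}
\tau_\alpha(a)=\prod_{l=1}^d\psi_T\big(n|a_l^*\y_\alpha^{(l)}|^2\big).
\end{align*}
If $d=k-1$, let $\Sigma_a=\sum_\alpha\tau_\alpha(a)\y_\alpha^{(k)}(\y_\alpha^{(k)})^*$. If $d=k$, let $\Sigma_a$ be the scalar $\sum_\alpha\tau_\alpha(a)$.

\begin{proposition}\label{Prop-SEP}
For $\Lambda_0>0$, let $\Lambda=\Lambda_0+n^d\int(\|\Sigma_a\|-\Lambda_0)_+\,da$. Then $\Lambda I-M_{n,k,m}$ is separable, and $P_\SEP\ge1/\Lambda$.
\end{proposition}

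\begin{proof}
By construction, $\bE\psi_T(X_0)=1/n$ and $\bE[X_0\psi_T(X_0)]=1$. For $y\in\bS$, the matrix $\int\psi_T(n|a^*y|^2)\,naa^*\,da$ is a linear combination of $yy^*$ and $I$, by unitary invariance. Its trace and its quadratic form at $y$ both equal one, so it is $yy^*$. With $E_a=\bigotimes_{l\le d}na_la_l^*$, we obtain
\begin{align*}
\int E_a\,da=I,\qquad M_{n,k,m}=\int E_a\otimes\Sigma_a\,da.
\end{align*}
Writing $\eta_a=(\|\Sigma_a\|-\Lambda_0)_+$, we have
\begin{align*}
\Lambda I-M_{n,k,m}=\int E_a\otimes\big((\Lambda_0+\eta_a)I-\Sigma_a\big)\,da+\int\eta_a\,(n^dI-E_a)\otimes I\,da.
\end{align*}
The first integrand is a product of positive semidefinite matrices. The second is separable, as one sees by expanding $I=\bigotimes_l\big(a_la_l^*+(I-a_la_l^*)\big)$. The separable matrices form a closed convex cone, so the first claim follows. For the second, use the measurement that consists of the matrices $Y_\alpha Y_\alpha^*/\Lambda$ and $I-M_{n,k,m}/\Lambda$.
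\end{proof}

With $\|M_{n,k,m}\|$ in place of $\Lambda$, this is the measurement considered in \cite{AHH}, whose last element need not be separable.

\section{Asymptotics of the success probabilities}\label{sec:proofs}

We use Bernstein's inequality in the following form \cite[Theorem 2.10]{BLM}. Let $\zeta_1,\ldots,\zeta_m$ be i.i.d.\ copies of a real variable $\zeta$ with $\bE|\zeta|^r\le r!\,s^2b^{r-2}$ for all integers $r\ge2$. Then, with probability at least $1-2e^{-z}$,
\begin{align}\label{eq-Bernstein}
\Big|\frac1m\sum_\alpha\zeta_\alpha-\bE\zeta\Big|\le2s\sqrt{\frac zm}+\frac{bz}m.
\end{align}

\subsection{Proof of Theorem \ref{Thm-main}}

In this subsection and the next, $C$ denotes constants depending only on $k,K,A$, and $n$ is large. We set
\begin{align*}
T=2K\log(2m/n).
\end{align*}
Jensen's inequality and \eqref{eq-assumption} give $K\ge1/\log2$. Hence $2\le T\le n$, and $T^k\le C\sqrt{m/n}$. We also have
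\begin{align}\label{eq-tail}
\bP(X_a>T)+\bE(X_a-T)_+\le C(n/m)^2.
\end{align}
By averaging over $a$, the same bound holds for $X_0$. We fix a $1/4$-net $\cN$ of $\bS$ with at most $9^{2n}$ points, so that $\|H\|\le2\max_{a\in\cN}|a^*Ha|$ for every Hermitian $H$.

\begin{lemma}\label{Lem-heavy}
For each $l$, with probability at least $1-e^{-n}$,
\begin{align*}
\sup_{B_l\in\cD}\sum_{\alpha=1}^m\big(x_\alpha^{(l)}-T\big)_+\le14Kn.
\end{align*}
\end{lemma}

\begin{proof}
We omit the index $l$. The sum is at most
\begin{align*}
\max_{S\subset\{1,\ldots,m\}}\Big(n\Big\|\sum_{\alpha\in S}\y_\alpha\y_\alpha^*\Big\|-T\,\#S\Big)
\le2\max_{a\in\cN}\sum_{\alpha=1}^m\big(n|a^*\y_\alpha|^2-T/2\big)_+.
\end{align*}
By \eqref{eq-assumption}, $\bE\exp((X_a-T/2)_+/K)\le1+2e^{-T/(2K)}=1+n/m$. For fixed $a$, the last sum therefore exceeds $7Kn$ with probability at most $e^{-6n}$. A union bound over $\cN$ completes the proof.
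\end{proof}

For $a\in\bS^k$, we write $w_\alpha(a)$ and $\tilde w_\alpha(a)$ for the values at $B_l=na_la_l^*$.

\begin{lemma}\label{Lem-uniform}
Let $F(w)=w$ or $F(w)=w\log w$. With probability at least $1-e^{-n}$,
\begin{align*}
\sup_{a\in\bS^k}\Big|\frac1m\sum_{\alpha=1}^mF(\tilde w_\alpha(a))-\bE F(w_1(a))\Big|\le C\sqrt{\frac nm}.
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq-tail} and the Cauchy-Schwarz inequality, $|\bE F(w_1(a))-\bE F(\tilde w_1(a))|\le Cn/m$. We bound the fluctuations by chaining.

Let $a,a'\in\bS^k\cup\{0\}$ satisfy $\max_l\|a_l-a_l'\|\le\delta$, and set $\zeta=F(\tilde w_1(a))-F(\tilde w_1(a'))$. Let $u_l=\sqrt n|a_l^*\y_1^{(l)}|$, and define $u_l'$ in the same way from $a'$. The map $u\mapsto F(\prod_lu_l^2)$ is $C^1$, with gradient bounded by $C(1+\|u\|)^{2k}$. Since truncation at $\sqrt T$ is $1$-Lipschitz,
\begin{align*}
|\zeta|\le C\min\big\{(1+\|u\|+\|u'\|)^{2k},\,T^k\big\}\sum_{l=1}^k\sqrt n\,\big|(a_l-a_l')^*\y_1^{(l)}\big|.
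\end{align*}
By \eqref{eq-assumption}, the last sum has $L^r$ norm at most $C\delta\sqrt r$. In $|\zeta|^r$, we use the first term of the minimum twice and the second term $r-2$ times. The Cauchy-Schwarz inequality then shows that \eqref{eq-Bernstein} applies with $s=C\delta$ and $b=C\delta T^k$.

Let $\cN_0=\{0\}$. For $j\ge1$, let $\cN_j$ be a $2^{-j}$-net of $\bS^k$ with at most $e^{Cjn}$ points. We apply \eqref{eq-Bernstein} with $z=C'jn$ to all pairs in $\cN_{j-1}\times\cN_j$ at distance at most $3\cdot2^{-j}$. If $C'$ is large, all these bounds hold together with probability at least $1-e^{-n}$. Every $a\in\bS^k$ is the limit of a chain of such pairs starting at $0$. By continuity, the fluctuation at $a$ is at most
\begin{align*}
C\sum_{j\ge1}2^{-j}\Big(\sqrt{\frac{jn}m}+\frac{T^kjn}m\Big)\le C\sqrt{\frac nm}.&\qedhere
\end{align*}
\end{proof}

\noindent{\bf Step 1. Upper bounds.}
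We work on the events of the two lemmas. By \eqref{eq-success}, $\Theta=1-\langle m^{-1}\sum_\alpha\tilde w_\alpha\rangle$. Lemma \ref{Lem-uniform} gives the first bound below. Proposition \ref{Prop-LOCC1} and Lemma \ref{Lem-heavy} give the second:
\begin{align}\label{eq-Theta-bounds}
\Theta\le\begin{cases}
C\sqrt{n/m}&\text{for every separable measurement},\\
CT^{k-1}n/m&\text{for every tree measurement}.
\end{cases}
\end{align}
Both upper bounds now follow from \eqref{eq-Theta}, $T\le n$, $T^k\le C\sqrt{m/n}$ and $P_\ALL\le n^k/m$.

\medskip
\noindent{\bf Step 2. Lower bound for $P_\SEP$.}
We use Proposition \ref{Prop-SEP} with $d=k-1$. Fix $a\in\bS^{k-1}$. We have $|\psi_T(x)|\le C\min\{T,1+x\}$. By isotropy and \eqref{eq-tail}, $|\bE\psi_T(X_{a_l})-1/n|\le Cn/m$. Thus,
\begin{align*}
|\tau_\alpha(a)|\le CT^{k-1},\qquad\bE\tau_\alpha(a)^2\le C,\qquad|\bE\tau_\alpha(a)|\le C\Big(n^{1-k}+\frac nm\Big).
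\end{align*}
These weights are independent of the last factors. For each $v\in\cN$, we apply \eqref{eq-Bernstein} to $\zeta_\alpha=\tau_\alpha(a)\,n|v^*\y_\alpha^{(k)}|^2$ with $s=C$, $b=CT^{k-1}$ and $z=6n$. With probability at least $1-e^{-n}$, this gives
\begin{align*}
\|\Sigma_a\|\le\Lambda_0:=C\Big(\frac m{n^k}+\sqrt{\frac mn}\Big).
\end{align*}
In any case, $\|\Sigma_a\|\le CmT^{k-1}$. By Fubini's theorem,
\begin{align*}
\bE\Big[n^{k-1}\int(\|\Sigma_a\|-\Lambda_0)_+\,da\Big]\le Cn^{k-1}mT^{k-1}e^{-n}\to0.
\end{align*}
Hence $P_\SEP\ge1/(\Lambda_0+1)$ with probability tending to one.

\medskip
\noindent{\bf Step 3. Lower bound for $P_\LOCC$.}
Let $S$ be a set of $n$ labels that is independent of the last factors. Lemma \ref{Lem-heavy} with $m=n$ shows that, with probability at least $1-e^{-n}$,
\begin{align}\label{eq-list}
\Big\|\sum_{\alpha\in S}\y_\alpha^{(k)}(\y_\alpha^{(k)})^*\Big\|\le16K.
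\end{align}
On this event, the matrices $\y_\alpha^{(k)}(\y_\alpha^{(k)})^*/(16K)$, $\alpha\in S$, can be completed to a measurement. So the last party identifies each label in $S$ with probability at least $1/(16K)$.

Let $L=\log(m/n)/(32Ak)$. If $L\le1$, we take $S=\{1,\ldots,n\}$ and obtain $P_\LOCC\ge n/(16Km)$, which suffices.

Suppose that $L>1$. The first $k-1$ parties perform the measurement $naa^*\,da$ and announce their outcomes $a_1,\ldots,a_{k-1}$. The resulting protocol is a limit of finite ones, obtained by cutting $\bS$ into small cells. Given $\alpha$, the outcomes have density $\prod_{l<k}n|a_l^*\y_\alpha^{(l)}|^2$.

Consider $f(a)=\bE\min\{1,(\sqrt{X_a}-\sqrt L)_+\}$ on $\bS$. It is $1$-Lipschitz by isotropy, so its variance under $da$ is at most $1/n$ by the Poincar\'e inequality. Its mean is at least
\begin{align*}
\bP(X_0>4L)\ge e^{-8L}\ge n^{-1/4}.
\end{align*}
Hence $\bP(X_a\ge L)\ge f(a)\ge e^{-9L}$ for all $a$ outside a set of measure $o(1)$. If $a_1,\ldots,a_{k-1}$ avoid this set, the number of labels with $n|a_l^*\y_\alpha^{(l)}|^2\ge L$ for all $l<k$ is binomial. Its mean is at least $me^{-9kL}\ge\sqrt{mn}\ge2n$. With probability $1-o(1)$, there are thus at least $n$ such labels, and the set $S$ of the first $n$ of them satisfies \eqref{eq-list}.

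By Fubini's theorem and Markov's inequality, with probability tending to one this happens for a set of $a\in\bS^{k-1}$ of measure at least $1/2$. Therefore,
\begin{align*}
P_\LOCC\ge\frac12\cdot\frac nm\cdot\frac{L^{k-1}}{16K},
\end{align*}
which completes the proof of Theorem \ref{Thm-main}.

\subsection{Proof of Corollary \ref{Coro}}

Let $F(w)=w\log w$ and $\bar w=m^{-1}\sum_\alpha w_\alpha$. Given $\alpha$, the outcome $j$ has probability $\pi_jw_\alpha(B_j)$. Hence
\begin{align}\label{eq-MI}
\MI(\alpha;j)=\Big\langle\frac1m\sum_\alpha F(w_\alpha)\Big\rangle-\langle F(\bar w)\rangle,
\end{align}
where $\langle F(\bar w)\rangle\ge0$ is the relative entropy of the law of $j$ with respect to $\pi$. We have $w_\alpha\le n^k$, and $F'\le1+k\log n$ on $(0,n^k]$. Lemma \ref{Lem-uniform} therefore gives
\begin{align}
\MI(\alpha;j)&\le k\sup_{a\in\bS}\bE F(X_a)+C\sqrt{n/m}+(1+k\log n)\Theta,\label{eq-MI-upper}\\
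\langle F(\bar w)\rangle&\le C\sqrt{n/m}+(1+k\log n)\Theta.\label{eq-KL-upper}
\end{align}
The supremum is bounded by \eqref{eq-assumption}, and it equals $\kappa_n$ if $\y$ is uniform. With \eqref{eq-Theta-bounds}, this proves all the upper bounds on $\cI_\LOCC$ and $\cI_\SEP$.

For the lower bounds, let every party measure $naa^*\,da$. The information of this measurement is the limit of that of its finite discretizations. The first term of \eqref{eq-MI} equals $k\,\bE F(X_0)=k\kappa_n$. The second is at most $\int(\bar w-1)^2da$, whose expectation is at most $(\bE X_0^2)^k/m\le2^k/m$. Thus $\cI_\LOCC\ge k(1-\gamma)-o(1)$ with probability tending to one. Fano's inequality also gives $\cI_{\mathrm C}\ge P_{\mathrm C}\log m-\log2$. Together, these bounds show that $\cI_{\mathrm C}\ge C^{-1}(1+P_{\mathrm C}\log n)$ for both classes. We now apply Theorem \ref{Thm-main}, noting that $\sqrt{n/m}\log n$ is bounded when $n^k/m\le\sqrt{n/m}$. This proves part 1 and the last claim of part 3.

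Next, let $\boldsymbol\alpha=(\alpha_1,\ldots,\alpha_r)$ be the labels in part 2. Given $\boldsymbol\alpha$, the input is a product state. So the probability of $(W,Z_1,\ldots,Z_k)$ factors over the parties, and the $Z_l$ are independent given $(\boldsymbol\alpha,W)$. Using also the independence of the labels, we get
\begin{align*}
\MI(Z_1;Z_2,\ldots,Z_k\mid W)\le\MI(\boldsymbol\alpha;Z_1,W)\le\sum_{i=1}^r\MI\big(\alpha_i;Z_1,W\mid(\alpha_{i'})_{i'\ne i}\big).
\end{align*}
Each term is at most $\cI_\LOCC$, because the parties can prepare the states of known labels themselves. This is the additivity argument of \cite{DLT}, and it proves \eqref{eq-key}.

Finally, let $r=1$. If the input is replaced by the product state $I/n^k$, then the $Z_l$ are independent given $W$. By the chain rule, the left side of \eqref{eq-key} is at most the relative entropy of the true law of $(W,Z_1,\ldots,Z_k)$ with respect to its law for this input. By data processing, it is at most $\langle F(\bar w)\rangle$ for a tree measurement that refines the protocol. For $c>1$, this is $o(1)$ by \eqref{eq-KL-upper} and \eqref{eq-Theta-bounds}.

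\subsection{Proof of Theorem \ref{Thm-threshold}}

In this subsection, $C$ depends only on $K$. We start with two properties of the function $G$ in \eqref{eq-G}.

\begin{lemma}\label{Lem-G}
\begin{enumerate}
\item For each $\theta$, there is a positive definite $\sigma$ of trace one such that $\|\y^*B\y\|_\lambda\le G(\theta)\Tr(\sigma B)$ for all $B\ge0$.
\item We have $\kappa\le C$, and $0\le\log G(\theta)\le\theta\kappa+C\theta^2$ for $0\le\theta\le1/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat G(B)$ be the supremum of $\sum_j\|\y^*E_j\y\|_\lambda$ over the decompositions $B=\sum_jE_j$ with $E_j\ge0$. This function is finite, positively homogeneous and superadditive, hence concave. A supergradient $Z$ at $I$ satisfies $\hat G(B)\le\Tr(ZB)$ and $\Tr Z=G(\theta)$, by homogeneity. Since $\hat G(B)\ge\bE[\y^*B\y]=\Tr B/n$, we have $Z\ge I/n$ and $G(\theta)\ge1$. Take $\sigma=Z/G(\theta)$.

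For part 2, it suffices to consider rank-one measurements $E_j=\pi_jna_ja_j^*$. For these,
\begin{align*}
\MI(\y;j)=\sum_j\pi_j\bE[X_{a_j}\log X_{a_j}]\le C,\qquad\sum_j\|\y^*E_j\y\|_\lambda=\sum_j\pi_j\|X_{a_j}\|_\lambda.
\end{align*}
The function $\theta\mapsto\|X_a\|_\lambda$ has value $1$ and derivative $\bE[X_a\log X_a]$ at $0$. On $[0,1/3]$, we have $\bE X_a^\lambda\ge1$ and $\bE[X_a^\lambda(1+\log^2X_a)]\le C$, so its second derivative is bounded by $C$. Hence $G(\theta)\le1+\theta\kappa+C\theta^2$.
\end{proof}

For a matrix $E$ and $u>0$, write
\begin{align*}
p(u)=\bP(Y_1^*EY_1>u),\qquad p_m(u)=\frac1m\#\{\alpha:Y_\alpha^*EY_\alpha>u\}.
\end{align*}
We control sums through these level sets, as Koltchinskii and Mendelson \cite{KM} did for the smallest singular value.

\begin{lemma}\label{Lem-VC}
Let $m\ge n$, $1\le r\le n$ and $\Delta_r=16rk(n/m)\log(44m/n)$. With probability at least $1-n/m$,
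\begin{align*}
p_m(u)\ge p(u)-\sqrt{\Delta_rp(u)},\qquad p_m(u)\le2p(u)+\Delta_r
\end{align*}
for all $u>0$ and all $E=A_1\otimes\cdots\otimes A_k$ with $A_l\ge0$ of rank at most $r$.
\end{lemma}

\begin{proof}
By scaling, we may take $u=1$. Write $A_l=L_lL_l^*$ with $L_l\in\bC^{n\times r}$. Then $Y^*EY-1$ is a polynomial of degree $2k$ in $D=2nrk$ real parameters. If $2m<D$, then $\Delta_r\ge1$ and there is nothing to prove.

Otherwise we use Warren's theorem \cite{Warren,GJ}: any $q\ge D$ polynomials of degree at most $\delta$ in $D$ real variables have at most $(8e\delta q/D)^D$ sign patterns. Hence, the sets $\{Y:Y^*EY>1\}$ cut out at most $s=(44m/n)^D$ subsets of any $2m$ points. By the relative Vapnik-Chervonenkis inequalities \cite[Theorem 5.1]{BBL}, each of the bounds
\begin{align*}
p-p_m\le\sqrt{\Delta_rp},\qquad p_m-p\le\sqrt{\Delta_rp_m}
\end{align*}
holds uniformly, except with probability $4se^{-m\Delta_r/4}=4/s$. The second bound implies $p_m\le2p+\Delta_r$, and $8/s\le n/m$.
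\end{proof}

\noindent{\bf Step 1. Upper bound.}
We work on the event of Lemma \ref{Lem-VC} with $r=1$. Let $(E_j)$ be a measurement with rank-one product elements, and let $p_j$, $p_{j,m}$ be the functions associated with $E_j$. We have
\begin{align*}
\frac1m\Big(\sum_\alpha Y_\alpha^*E_jY_\alpha-\max_\alpha Y_\alpha^*E_jY_\alpha\Big)=\int_0^\infty\Big(p_{j,m}(u)-\frac1m\Big)_+du.
\end{align*}
The sum of the left side over $j$ is the error probability. Moreover, $\sum_j\int_0^\infty p_j(u)du=1$. Since $\Delta_1\ge1/m$, Lemma \ref{Lem-VC} shows that the success probability is at most
\begin{align}\label{eq-SEP-integral}
\sum_j\int_0^\infty\min\Big\{p_j(u),2\sqrt{\Delta_1p_j(u)}\Big\}\,du.
\end{align}

Let $\theta<1/2$, and define $s_j$ by $s_j^\lambda=\int_0^\infty\lambda u^{\lambda-1}p_j(u)du$. Thus $s_j$ is the $L^\lambda$ norm of $Y^*E_jY$ for an independent copy $Y$ of $Y_1$. For $U=s_j\Delta_1^{-1/\lambda}$, we have
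\begin{align*}
\int_U^\infty p_j\,du\le U^{1-\lambda}s_j^\lambda=\Delta_1^\theta s_j,\qquad
\int_0^U\sqrt{\Delta_1p_j}\,du\le\Big(\frac{\Delta_1U^{2-\lambda}s_j^\lambda}{2-\lambda}\Big)^{1/2}=\frac{\Delta_1^\theta s_j}{\sqrt{2-\lambda}},
\end{align*}
where the second bound is the Cauchy-Schwarz inequality. By the independence of the factors and Lemma \ref{Lem-G}, $s_j\le G(\theta)^k\Tr(\sigma^{\otimes k}E_j)$. Summing over $j$, we obtain
\begin{align}\label{eq-SEP-upper}
P_\SEP\le\frac3{\sqrt{2-\lambda}}\,\Delta_1^\theta\,G(\theta)^k,\qquad0\le\theta<\frac12.
\end{align}

For $t\ge0$, take $\theta=1/(3\sqrt k)$. Since $\Delta_1\le Ck^2(1+t)e^{-k\kappa-t\sqrt k}$, Lemma \ref{Lem-G} bounds the right side of \eqref{eq-SEP-upper} by $C(1+t)^{1/3}e^{-t/3}$. The exceptional event has probability at most $n/m\le e^{-t}$. Hence $\bE P_\SEP\le Ce^{-t/4}$.

\medskip
\noindent{\bf Step 2. Lower bound.}
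Choose a rank-one measurement $(\pi_jna_ja_j^*)$ with information at least $\kappa-1/k$. The first $k-1$ parties perform it and announce $j_1,\ldots,j_{k-1}$. For a level $U>0$, the last party applies Lemma \ref{Lem-sqrt} to the list of those labels $\beta$ for which
\begin{align}\label{eq-score}
\prod_{l<k}n|a_{j_l}^*\y_\beta^{(l)}|^2\ge U.
\end{align}

We average over the vectors and the outcomes. For a wrong label, the product has mean one, so the label enters the list with probability at most $1/U$. The list is independent of the last factors, and $\bE|(\y_\alpha^{(k)})^*\y_\beta^{(k)}|^2=1/n$ for $\beta\ne\alpha$. For the true label, the logarithm of the product is a sum $S_{k-1}$ of $k-1$ i.i.d.\ variables. They have mean at least $\kappa-1/k$ and second moment at most $\sup_a\bE[X_a\log^2X_a]\le C$. Thus,
\begin{align}\label{eq-LOCC-lower}
\bE P_\LOCC\ge\bP(S_{k-1}\ge\log U)-\frac m{nU}.
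\end{align}
For $t<0$, we take $\log U=k\kappa+t\sqrt k/2$. Chebyshev's inequality gives $\bE P_\LOCC\ge1-Ct^{-2}$ when $|t|$ exceeds a constant. For smaller $|t|$, the bound is trivial after enlarging $C$.

\medskip
\noindent{\bf Step 3. The Gaussian limit.}
Let $\y$ be uniform. The summands of $S_k$ then have the law of $\log(nb)$, where $b$ has the $\mathrm{Beta}(2,n-1)$ distribution. They have mean $\kappa_n$, variance $V_n\ge1/4$ and bounded third absolute moment. So the central limit theorem holds uniformly in $n$.

In \eqref{eq-SEP-integral}, each variable $Y^*E_jY/\pi_j$ is now distributed as a product $w$ of $k$ independent copies of $X_0$. Splitting the integral at $\pi_jU$ gives
\begin{align*}
P_\SEP\le\bE[w\mathbf 1_{w>U}]+2\sqrt{\Delta_1U}=\bP(S_k>\log U)+2\sqrt{\Delta_1U}
\end{align*}
with probability at least $1-n/m\to1$. We take $U=(m/n)e^{-k^{1/3}}$ here, and $U=(m/n)e^{k^{1/3}}$ in \eqref{eq-LOCC-lower}. Both bounds tend to the Gaussian integral in the statement. Since $0\le P_\LOCC\le P_\SEP\le1$, both variables converge to it in probability.

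\subsection{Proof of Theorem \ref{Thm-exponent}}

Part 2 of Lemma \ref{Lem-G} shows that $\mathsf e(R)>0$ for $R>\kappa$.

\medskip
\noindent{\bf Step 1. Upper bound for $P_\LOCC$.}
Fix $\theta<1$, and take $\sigma$ from Lemma \ref{Lem-G}. Then $\|w_1(B)\|_\lambda\le G(\theta)^k$ for all $B\in\cD^k$. With $U=m^{1/\lambda}G(\theta)^k\ge1$, Markov's inequality gives $\bP(w_1(B)>U)\le1/m$. By Lemma \ref{Lem-VC} with $r=n$, the hypothesis of Proposition \ref{Prop-LOCC2} holds with $J=2+m\Delta_n=O(k^2)$, with probability tending to one. Hence
\begin{align*}
P_\LOCC\le O(k^3\log k)\,m^{-\theta}G(\theta)^k.
\end{align*}
Since $\theta$ is arbitrary, $-k^{-1}\log P_\LOCC\ge\mathsf e(R)-o(1)$ in probability.

\medskip
\noindent{\bf Step 2. Lower bound for $P_\LOCC$.}
Fix $R'\in(\kappa,R)$ and $\varepsilon\in(0,1)$. For a measurement $\cE=(E_j)$ on $\bC^n$ with nonzero elements, let $g_\cE(\theta)=\sum_j\|\y^*E_j\y\|_\lambda$. The function $e^{-\theta R'}g_\cE(\theta)$ is continuous on $[0,1-\varepsilon]$, and it is convex by H\"older's inequality. As $\cE$ varies, these functions form a convex set, because one can choose between two measurements at random and record the choice. By the minimax theorem, there is an $\cE$ such that $g=g_\cE$ satisfies
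\begin{align}\label{eq-minimax}
\max_{0\le\theta\le1-\varepsilon}\big(\theta R'-\log g(\theta)\big)\le\mathsf e(R')+\varepsilon\le\mathsf e(R)+\varepsilon.
\end{align}
Let $\theta$ be a maximizer. Define
\begin{align*}
\nu_j=\frac{\|\y^*E_j\y\|_\lambda}{g(\theta)},\qquad
f_j(y)=\frac{(y^*E_jy)^\lambda}{\|\y^*E_j\y\|_\lambda^\lambda},\qquad
D=\sum_j\nu_j\bE[f_j(\y)\log f_j(\y)]\ge0.
\end{align*}
Differentiation gives $(\log g)'(\theta)=D$, and $(\log g)'(0)=\MI(\y;j)\le\kappa<R'$. Therefore $\theta>0$ and $D\le R'$, with equality unless $\theta=1-\varepsilon$. In both cases,
\begin{align}\label{eq-D}
(1-\theta)D\ge(1-\theta)R'-\varepsilon R.
\end{align}

Let every party perform $\cE$. Since $y^*E_jy=g(\theta)\nu_jf_j(y)^{1-\theta}$, the success probability equals
\begin{align}\label{eq-tilt}
\frac{g(\theta)^k}m\sum_{j_1,\ldots,j_k}\nu_{j_1}\cdots\nu_{j_k}\max_\alpha\Big(\prod_{l=1}^kf_{j_l}(\y_\alpha^{(l)})\Big)^{1-\theta}.
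\end{align}
Fix $0<\delta<R-R'$. We apply the law of large numbers to i.i.d.\ pairs $(j_l,y_l)$, where $j_l$ has law $\nu$ and, given $j_l$, the vector $y_l$ has density $f_{j_l}$ with respect to the law of $\y$. For all $(j_1,\ldots,j_k)$ outside a set of $\nu^{\otimes k}$-measure $o(1)$, the event
\begin{align*}
\Big|\sum_{l=1}^k\log f_{j_l}(y_l)-kD\Big|\le\delta k
\end{align*}
has conditional probability at least $1/2$. Under the original law of the vectors, it therefore has probability at least $\frac12e^{-k(D+\delta)}$. As $D+\delta<R$, one of the $m$ labels realizes this event with probability $1-o(1)$.

By Fubini's theorem and Markov's inequality, \eqref{eq-tilt} is at least $g(\theta)^ke^{k(1-\theta)(D-\delta)}/(2m)$ with probability tending to one. With \eqref{eq-minimax} and \eqref{eq-D}, we conclude that
\begin{align*}
-\frac1k\log P_\LOCC\le\mathsf e(R)+(R-R')+\varepsilon(1+R)+\delta+o(1).
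\end{align*}
Letting $\varepsilon\to0$ and $R'\to R$ proves part 1.

\medskip
\noindent{\bf Step 3. Separable measurements.}
Part 2 follows from \eqref{eq-SEP-upper} and $P_\SEP\ge P_\LOCC$. If the supremum is attained at $1/2$, we let $\theta\uparrow1/2$ and use that $G$ is nondecreasing.

For part 3, we apply Proposition \ref{Prop-SEP} with $d=k$ and $T=\infty$. We have $n\psi_\infty(x)=1+(n+1)(x-1)$. The variable $n\psi_\infty(X_a)$ has mean one, second moment at most $e^{R_1}$, and modulus at most $n^2$. Moreover, $n^2\le e^{R_1}$, because the average of $\operatorname{Var}X_a$ over $a$ is $(n-1)/(n+1)$.

Fix $\varepsilon\in(0,1)$ and $a\in\bS^k$. Inequality \eqref{eq-Bernstein} for $\zeta_\alpha=n^k\tau_\alpha(a)$, with $s^2=b=e^{kR_1}$, gives
\begin{align*}
\bP\Big(|\Sigma_a|>(1+\varepsilon)\frac m{n^k}\Big)\le2\exp\Big(-\frac{\varepsilon^2}9me^{-kR_1}\Big).
\end{align*}
Since $R>R_1$, the right side is doubly exponentially small in $k$, while $|\Sigma_a|\le mn^k$ always holds. With $\Lambda_0=(1+\varepsilon)m/n^k$, it follows that $\bE[\Lambda-\Lambda_0]\to0$. As $m/n^k\to\infty$, we obtain
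\begin{align*}
\frac{n^k}{(1+2\varepsilon)m}\le P_\SEP\le P_\ALL\le\frac{n^k}m
\end{align*}
with probability tending to one. This completes the proof.

\begin{thebibliography}{99}

\bibitem{AHH} A. Ambainis, A. W. Harrow and M. B. Hastings. Random tensor theory: extending random matrix theory to mixtures of random product states. \emph{Comm. Math. Phys.} 310 (2012). arXiv:0910.0472.

\bibitem{Arimoto} S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. \emph{IEEE Trans. Inform. Theory} 19 (1973).

\bibitem{AL} G. Aubrun and C. Lancien. Locally restricted measurements on a multipartite quantum system: data hiding is generic. \emph{Quantum Inf. Comput.} 15 (2015). arXiv:1406.1959.

\bibitem{AH} R. J. Aumann and S. Hart. Bi-convexity and bi-martingales. \emph{Israel J. Math.} 54 (1986).

\bibitem{BDF} C. H. Bennett, D. P. DiVincenzo, C. A. Fuchs, T. Mor, E. Rains, P. W. Shor, J. A. Smolin and W. K. Wootters. Quantum nonlocality without entanglement. \emph{Phys. Rev. A} 59 (1999).

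\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9 (2005).

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CLMO} A. M. Childs, D. Leung, L. Man\v{c}inska and M. Ozols. A framework for bounding nonlocality of state discrimination. \emph{Comm. Math. Phys.} 323 (2013).

\bibitem{CLMOW} E. Chitambar, D. Leung, L. Man\v{c}inska, M. Ozols and A. Winter. Everything you always wanted to know about LOCC (but were afraid to ask). \emph{Comm. Math. Phys.} 328 (2014).

\bibitem{CYY} B. Collins, J. Yao and W. Yuan. On spectral distribution of sample covariance matrices from large dimensional and large $k$-fold tensor products. \emph{Electron. J. Probab.} 27 (2022). arXiv:2112.05995.

\bibitem{DLT} D. P. DiVincenzo, D. W. Leung and B. M. Terhal. Quantum data hiding. \emph{IEEE Trans. Inform. Theory} 48 (2002).

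\bibitem{DK} G. Dueck and J. K\"orner. Reliability function of a discrete memoryless channel at rates above capacity. \emph{IEEE Trans. Inform. Theory} 25 (1979).

\bibitem{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18 (1995).

\bibitem{HJSWW} P. Hausladen, R. Jozsa, B. Schumacher, M. Westmoreland and W. K. Wootters. Classical information capacity of a quantum channel. \emph{Phys. Rev. A} 54 (1996).

\bibitem{JRW} R. Jozsa, D. Robb and W. K. Wootters. Lower bound for accessible information in quantum mechanics. \emph{Phys. Rev. A} 49 (1994).

\bibitem{KKB} M. Kleinmann, H. Kampermann and D. Bru\ss. Asymptotically perfect discrimination in the local-operation-and-classical-communication paradigm. \emph{Phys. Rev. A} 84 (2011).

\bibitem{KM} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} (2015).

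\bibitem{LPW} L. Lami, C. Palazuelos and A. Winter. Ultimate data hiding in quantum mechanics and beyond. \emph{Comm. Math. Phys.} 361 (2018). arXiv:1703.03392.

\bibitem{Lytova} A. Lytova. Central limit theorem for linear eigenvalue statistics for a tensor product version of sample covariance matrices. \emph{J. Theoret. Probab.} 31 (2018).

\bibitem{Shor} P. W. Shor. The adaptive classical capacity of a quantum channel, or information capacities of three symmetric pure states in three dimensions. \emph{IBM J. Res. Dev.} 48 (2004).

\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133 (1968).

\bibitem{YC} S. Yagli and P. Cuff. Exact exponent for soft covering. \emph{IEEE Trans. Inform. Theory} 65 (2019).

\bibitem{Yuan} W. Yuan. On spectrum of sample covariance matrices from large tensor vectors. arXiv:2306.05834, 2023.

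\bibitem{Yuan26} W. Yuan. Limiting moments of sample covariance matrices from large fold tensor vectors. arXiv:2610.33687, 2026.

\end{thebibliography}

\end{document}
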